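# Identification without Instruments in Generalized Bivariate Probit Models with an Unknown Copula

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when a bivariate threshold crossing model with a dummy endogenous regressor is identified without an instrument if the distribution of its errors is unknown. The marginals need only be continuous and strictly increasing, and the copula need only be real analytic with a positive density. Suppose that the two indices vary separately and that the ranges of the treated and untreated outcome indices overlap. We show that the copula and the conditional average treatment effect (ATE) are then point identified, even with bounded regressors, unless the propensity score is exactly linear. We characterize all exceptions. In each of them the identified set has two points, and the Frank family contains an example. With a single regressor of large support and a Gaussian copula, identification holds unless both tails of the outcome error decay at least doubly exponentially, and this threshold is sharp. With a parametric copula and unknown smooth marginals, the efficient information is nonsingular and the structural parameters are root-$n$ estimable, again without an instrument.

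## 1 Introduction

This paper asks whether the effect of an endogenous binary treatment $D$ on a binary outcome $Y$ can be recovered by a researcher who has neither an instrument nor a parametric model for the errors. The model is

$$
\begin{aligned}
Y&=\mathbf 1[X'\beta+\delta D-\varepsilon\ge 0],\\
D&=\mathbf 1[X'\alpha-\nu\ge 0],
\end{aligned}\tag{1.1}
$$

where the same regressors $X\in\mathbb R^k$ enter both equations and no coefficient is known to be zero. Jointly normal errors give the bivariate probit model of Heckman (1978).

Han and Vytlacil (2017) identify (1.1) with unknown marginals under two substantive conditions. Some regressor must be excluded from the outcome equation, and the copula of $(\varepsilon,\nu)$ must belong to a known, stochastically ordered, one-parameter family. Han and Lee (2019, hereafter HL19) develop estimation in that setting and name the absence of either condition as a source of identification failure.

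Contrary to Wilde (2000), and sharpening Mourifié and Méango (2014), HL19 prove that identification fails when the only regressor is binary. For continuous regressors they rely on a numerical calculation. From it they infer that the bivariate probit model is at best weakly identified, and that the model with unknown marginals is not identified even under large support. They also leave open what happens for copulas outside the ordered class.

We show that, with continuous regressors, both conditions can be removed together. There are four results.

First, we prove identification with no instrument, no parametric marginals, no parametric copula, no stochastic ordering and no large support (Theorem 2.1). The copula is only required to be real analytic with a positive density. This class contains all four families used in the simulations of HL19 and is dense among all copulas. Two continuous regressors are enough, provided that the treated and untreated indices overlap and the propensity score is not linear.

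Second, we give a necessary and sufficient condition for failure in this setting (Theorem 2.2). There is never more than one rival copula, and it is the reflection of the true one. An example in the Frank family shows that even the sign of the treatment effect can be lost.

Third, we treat the case behind the calculation in HL19, which has one regressor with large support and a Gaussian copula. Counterexamples exist, and we construct them (Theorem 2.4). However, every counterexample has tails that decay at least doubly exponentially (Theorem 2.3). In particular, none has a normal, logistic or Student $t$ outcome error.

Fourth, for parametric copulas the identification is regular. The efficient information is nonsingular (Theorem 4.1), the ATE function is estimable at the one-dimensional nonparametric rate, and the coefficients are root-$n$ estimable (Theorem 4.2).

Earlier work relaxes either the distributional assumption or the exclusion restriction. Vytlacil and Yildiz (2007), Yildiz (2013) and Khan, Maurel and Zhang (2020) obtain point identification without parametric errors, but they use instruments. Shaikh and Vytlacil (2011) give bounds.

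Under joint normality, Li, Poskitt and Zhao (2019) examine identification by functional form. Dolgikh and Potanin (2026) prove global identification and nonsingular information for sequential and switching probit models without exclusions. They continue the choice probabilities analytically in the regressors. That route is closed here, because our choice probabilities need not be differentiable.

Escanciano, Jacho-Chávez and Lewbel (2016) and Kim and Lee (2026) dispense with instruments in semiparametric models by using a first stage that is not a function of a linear index. In (1.1) the first stage is such a function. For the corresponding sample selection model, Chamberlain (1986) finds singular information and Honoré and Hu (2020) obtain set identification. Our results differ because both treatment arms are observed and they share one error.

Several ideas are borrowed. Analyticity of a copula is used for extrapolation, together with an instrument, by Arellano and Bonhomme (2017). Integration of a choice probability over an index is the device of Lewbel (2000). The special role of a uniform selection error goes back to Olsen (1980). Theorem 2.3 is an argument at infinity in the spirit of D'Haultfœuille and Maurel (2013).

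Section 2 presents the identification results. Section 3 defines the estimators, Section 4 gives their asymptotic theory, and Section 5 concludes. The proofs are in the appendix.

## 2 Identification without Exclusion Restrictions

### 2.1 Identification Results with an Unknown Copula

Let $F$ and $G$ be the distribution functions of $\varepsilon$ and $\nu$, and let $C$ be their copula. Subscripts on $C$ denote partial derivatives. Intercepts are absorbed in $F$ and $G$.

**Assumption 1.** $X$ is independent of $(\varepsilon,\nu)$, and $F$ and $G$ are continuous and strictly increasing on $\mathbb R$.

For $d\in\{0,1\}$, put $r_d(x)=F(x'\beta+\delta d)$ and $s(x)=G(x'\alpha)$. The conditional ATE is $ATE(x)=r_1(x)-r_0(x)$. With $p_{yd}(x)=\Pr[Y=y,D=d\mid X=x]$, the model gives

$$
p_{11}=C(r_1,s),\qquad p_{10}=r_0-C(r_0,s),\qquad p_{11}+p_{01}=s. \tag{2.1}
$$

A *structure* is a list $S=(\alpha,\beta,\delta,F,G,C)$. Two structures are *equivalent* if they give the same probabilities (2.1) almost surely. By continuity, they then do so at every point of $\operatorname{supp}(X)$. Stars mark the components of a rival structure.

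**Assumption 2.** $C$ is real analytic on $(0,1)^2$, and $C_{12}>0$ there.

Nothing is required on the boundary of the square, so tail dependence is allowed. The Gaussian, Frank, Plackett and Gumbel copulas qualify, as does the Clayton copula with positive dependence. So do their reflections and finite mixtures. Bernstein copulas also qualify, and they approximate every copula uniformly.

**Assumption 3.** The support of $X$ contains a nonempty convex set $\mathcal X$, open in its affine hull, with the following properties.

(i) The set $U=\{(x'\beta,x'\alpha):x\in\mathcal X\}$ is open in $\mathbb R^2$.

(ii) If $I$ and $J$ are the projections of $U$ on the first and second axes, then $I\cap(I+\delta)\neq\emptyset$.

We write $(v,w)=(x'\beta,x'\alpha)$ and $I_\delta=I\cup(I+\delta)$. Part (i) holds when two continuous regressors enter the two equations in different proportions. Any other regressors may be discrete and held fixed. Part (ii) asks that $|\delta|$ be smaller than the length of $I$. Some condition of this kind is needed to identify $\delta$ with unknown $F$, even in a randomized experiment.

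**Theorem 2.1.** *Let $S$ satisfy Assumptions 1–3, and suppose that $G$ is not affine on $J$. If $S^*$ satisfies Assumptions 1–2 and is equivalent to $S$, then*

$$
C^*=C,\qquad r_0^*=r_0\ \text{ and }\ r_1^*=r_1\ \text{ on }\operatorname{supp}(X).
$$

*If $\mathcal X$ is open in $\mathbb R^k$, then also $\alpha^*=a\alpha$ and $(\beta^*,\delta^*)=c(\beta,\delta)$ for some $a,c>0$. Moreover, $G^*(aw)=G(w)$ on $J$ and $F^*(cv)=F(v)$ on $I_\delta$.*

Thus $ATE(x)$ is identified on the whole support. So is the joint law of $D$ and the two potential outcomes given $X$. Since the zeros of $\beta$ are identified, an exclusion restriction becomes a refutable hypothesis.

The condition on $G$ says that the observed propensity score is not a linear probability model on $\mathcal X$. If one regressor enters both equations and ranges over $\mathbb R$ within $\mathcal X$, then $I=J=\mathbb R$. In that case both this condition and Assumption 3(ii) hold automatically.

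To see the mechanism, imagine that $v$ could range over $\mathbb R$ with $w$ fixed. Integrating $\Pr[Y=1\mid v,w]-\Pr[Y=1\mid v,\tilde w]$ over $v$ would give $\delta\{G(w)-G(\tilde w)\}$. A rival with outcome index $v+\lambda w$ would therefore have to satisfy

$$
(\delta-\delta^*)\{G(w)-G(\tilde w)\}=\lambda(w-\tilde w),
$$

which forces $\lambda=0$ unless $G$ is affine.

Our assumptions do not provide such support, and the unknown marginals cannot be extrapolated. The proof shows that the existence of a rival imposes a differential equation on the two copulas alone. This equation extends to the whole unit square, and it supplies a coordinate with unbounded range in which the integration can be done.

### 2.2 The Exceptional Structures

A linear propensity score is necessary for failure, but it is not sufficient.

**Theorem 2.2.** *Let $S$ satisfy Assumptions 1–3, with $\operatorname{supp}(X)$ equal to the closure of $\mathcal X$. There is an equivalent structure satisfying Assumptions 1–2 with $C^*\ne C$ if and only if both of the following hold:*

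*(i) $G$ is affine on $J$, with slope $g$, say;*

*(ii) for some $\lambda\neq0$, the function $\Pr[\varepsilon\le v\mid\nu=w]=C_2(F(v),G(w))$ depends only on $v+\lambda w$ on $I_\delta\times J$.*

*In that case the identified set for $(C,r_0,r_1)$ has exactly two points. The second has copula $C^*(r,s)=r-C(r,1-s)$ and is generated by the coefficients $\beta^*=\beta+\lambda\alpha$ and $\delta^*=\delta-\lambda/g$.*

As the proof shows, (i) and (ii) require $C_{22}/C_{12}$ to be a nonzero function of $r$ alone. For the Gaussian copula this ratio is $-\rho\,\phi(\Phi^{-1}(r))/\phi(\Phi^{-1}(s))$. A structure with a Gaussian copula is therefore never exceptional, whatever its marginals.

The Frank family does contain exceptions. Let $\nu$ be uniform on $(0,1)$ and let $\eta$ be an independent standard logistic variable. Let $X'\alpha$ stay in a compact subset of $(0,1)$, so that transforming $\nu$ outside this subset restores Assumption 1. The two outcome equations

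$$
\begin{aligned}
Y&=\mathbf 1[X'\beta+\delta D\ge\eta+\rho\nu],\\
Y&=\mathbf 1[X'(\beta-\rho\alpha)+(\delta+\rho)D\ge\eta+\rho(1-\nu)]
\end{aligned}
$$

generate the same data. To check this, replace $\nu$ by $w-\nu$ on $\{D=1\}$ and by $1+w-\nu$ on $\{D=0\}$.

The two copulas are Frank with parameters $\rho$ and $-\rho$, because the Frank copula satisfies

$$
\operatorname{logit}C_2(r,s;\rho)=\log\frac{1-e^{-\rho r}}{e^{-\rho r}-e^{-\rho}}-\rho s .
$$

When $-\rho<\delta<0$, the two treatment effects have opposite signs.

### 2.3 A Single Regressor

Assumption 3(i) fails when there is only one continuous regressor. For this case we take the Gaussian copula with unknown $\rho\in(-1,1)$ and keep both marginals unknown. Let $\tau(t)=\max\{F(-t),1-F(t)\}$, and define

$$
\gamma(F)=\liminf_{t\to\infty}\frac{\log\log(1/\tau(t))}{t}\in[0,\infty].
$$

Thus $\gamma(F)>0$ means that both tails are eventually below $\exp(-e^{ct})$ for some $c>0$. The normal, logistic, Laplace, Student $t$ and Gumbel distributions have $\gamma(F)=0$, and so do finite normal mixtures.

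**Theorem 2.3.** *Let $S$ and $S^*$ be equivalent structures that satisfy Assumption 1 and have Gaussian copulas. Suppose that $\operatorname{supp}(X)$ contains a line on which $x'\beta$ is not constant. If $\gamma(F)=0$, then $\rho^*=\rho$, and $r_d^*=r_d$ on $\operatorname{supp}(X)$ for $d=0,1$.*

The tail condition concerns the true $F$ only. No tail condition is placed on $F^*$, and no relevance condition is placed on the first stage. The next result shows that zero cannot be replaced by any positive number.

**Theorem 2.4.** *Let $X$ be scalar and $\alpha=\beta=1$. Let $C^*$ satisfy Assumption 2 and $C^*_{22}<0$, as the Gaussian copula with any $\rho^*\in(0,1)$ does. For every $\gamma_0>0$, there are $\delta^*<0$ and strictly increasing, absolutely continuous distribution functions $F,F^*,G$ such that $\gamma(F)\le\gamma_0$ and the following structures are equivalent:*

*(a) independent errors with marginals $(F,G)$, and $\delta=0$;*

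*(b) copula $C^*$ with marginals $(F^*,G)$, and treatment coefficient $\delta^*$.*

Theorem 2.4 gives an exact version of the counterexample that HL19 sought numerically at $\rho^*=1$. Theorem 2.3 shows how special such examples must be when $|\rho^*|<1$.

## 3 ML and Bias-Corrected Estimation

We now let the copula belong to a parametric family, as in HL19. The parameter $\rho$ may be a vector, no ordering is imposed, and there is no instrument. Normalize $\alpha_1=\beta_1=1$. Let $\psi$ collect the remaining entries of $(\alpha,\beta,\delta,\rho)$, and write $\theta=(\psi,F,G)$. The data are a random sample of size $n$ from $\theta_0\in\Theta=\Psi\times\mathcal F\times\mathcal F$.

**Assumption 4.** The set $\mathcal X$ is bounded and open in $\mathbb R^k$. The density of $X$ is bounded away from zero and infinity on $\mathcal X$ and vanishes elsewhere.

**Assumption 5.** The set $\Psi$ is compact and convex. For $\rho$ in an open set containing the values allowed by $\Psi$, the copulas $C(\cdot,\cdot;\rho)$ are distinct, satisfy Assumption 2, and are jointly analytic in $(r,s,\rho)$. For every $\dot\rho\neq0$, the function $\dot\rho'\partial_\rho C(r,s;\rho_0)$ is not identically zero, and for each $r$ it tends to zero as $s\to0$ and as $s\to1$.

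**Assumption 6.** Fix an integer $m\ge2$, a constant $K_0$, and a compact interval containing all index values allowed by $\Psi$ and $\mathcal X$. The class $\mathcal F$ consists of the functions on this interval that take values in $[1/K_0,1-1/K_0]$, have first derivative at least $1/K_0$, and have $m-1$ derivatives bounded by $K_0$, the last being $K_0$-Lipschitz.

Assumption 5 holds for the Gaussian and Frank families, and for the Clayton and Gumbel families with strictly positive dependence.

Let $\hat\theta$ maximize $\sum_i\log p_{Y_iD_i}(X_i;\theta)$ over $\Theta$. To correct its bias we need the derivative of the model. Put $O=(YD,\,Y(1-D),\,D)'$ and $\mu(x;\theta)=E_\theta[O\mid X=x]$. For a direction $\xi=(\dot\psi,h_F,h_G)$, with $\dot\alpha_1=\dot\beta_1=0$, let $\dot C=\dot\rho'\partial_\rho C$ and

$$
\dot r_d=h_F(v+\delta d)+f(v+\delta d)(x'\dot\beta+\dot\delta d),\qquad
\dot s=h_G(w)+g(w)\,x'\dot\alpha ,
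$$

where $f=F'$ and $g=G'$. The derivative of $\mu$ is

$$
\mathcal L_\theta\xi=
\begin{pmatrix}
C_1(r_1,s)\dot r_1+C_2(r_1,s)\dot s+\dot C(r_1,s)\\
\{1-C_1(r_0,s)\}\dot r_0-C_2(r_0,s)\dot s-\dot C(r_0,s)\\
\dot s
\end{pmatrix}. \tag{3.1}
$$

The correction follows the augmented minimax linear method of Hirshberg and Wager (2021). Compute $\hat\theta$ on one half of the sample, and index the other half by $i=1,\dots,N$. Choose matrices $\omega_i$ of size $\dim(\psi)\times3$ to minimize the convex criterion

$$
\mathcal Q(\omega)=\sup_{\xi\in\Theta-\hat\theta}\Big|\frac1N\sum_{i=1}^N\omega_i\,\mathcal L_{\hat\theta}\xi(X_i)-\dot\psi\Big|^2+\frac1{N^2}\sum_{i=1}^N|\omega_i|^2 .
$$

Then set

$$
\tilde\psi=\hat\psi+\frac1N\sum_{i=1}^N\omega_i\{O_i-\mu(X_i;\hat\theta)\}.
$$

## 4 Asymptotic Theory for the Estimators

### 4.1 Nonsingularity of the Information

Let $\|\cdot\|$ be the $L^2$ norm under the law of $X$. Define

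$$
\begin{aligned}
\|\xi\|_\theta&=|\dot\psi|+\|h_F(X'\beta)\|+\|h_F(X'\beta+\delta)\|+\|h_G(X'\alpha)\|,\\
\operatorname{dist}(\theta,\theta_0)&=|\psi-\psi_0|+\|F-F_0\|_{C^1(I_\delta)}+\|G-G_0\|_{C^1(J)},
\end{aligned}
$$

where $I_\delta$ and $J$ are the index ranges at $\theta_0$.

**Theorem 4.1.** *Let Assumptions 1–6 hold at $\theta_0$. Suppose that $G_0$ is not affine on $J$, or that the errors are not independent. Then there is $c>0$ such that*

$$
\|\mathcal L_\theta\xi\|\ge c\,\|\xi\|_\theta
$$

*whenever $\theta\in\Theta$, $\operatorname{dist}(\theta,\theta_0)<c$ and $\|\xi\|_\theta<\infty$. In particular, the efficient information for $\psi$ at $\theta_0$ is nonsingular.*

### 4.2 Rates of Convergence

**Theorem 4.2.** *Let Assumptions 1–6 hold at $\theta_0$, and suppose that $G_0$ is not affine on $J$. Then*

$$
|\hat\psi-\psi_0|+\|ATE(X;\hat\theta)-ATE(X;\theta_0)\|=O_p\big(n^{-m/(2m+1)}\big).
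$$

*If in addition $2m(2m-3)\ge k$, then $\tilde\psi-\psi_0=O_p(n^{-1/2})$.*

The first rate is the usual one for an $m$-smooth regression function of one variable. The additional condition permits up to 18 regressors when $m=3$.

## 5 Conclusions

When the two indices vary separately and the treated and untreated indices overlap, model (1.1) needs neither an instrument nor a parametric error distribution. Among analytic copulas with positive densities, the only failure is a reflection that requires an exactly linear propensity score. With one regressor of large support and a Gaussian copula, failure requires doubly exponential tails.

These conclusions rest on the linear indices and on the error being common to both treatment arms. Theorem 2.1 also uses analytic continuation, and we claim no estimation rate when the copula family is unknown. Nonsingular information can still be numerically small, so a credible instrument remains valuable for precision.

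# Appendix

## A Proofs of Results in Section 2

### A.1 Transfer Maps and Two Lemmas

Let $C$ and $C^*$ satisfy Assumption 2. The derivative $C_1(r,s)$ lies in $[0,1]$ and increases strictly in $s$, so $0<C_1<1$. Hence $C(\cdot,s)$ and $r\mapsto r-C(r,s)$ are increasing diffeomorphisms from $(0,1)$ onto $(0,s)$ and $(0,1-s)$, respectively. The same holds for $C^*$.

Define the *transfer maps* $T_d(r,s)$ by

$$
C^*(T_1,s)=C(r,s),\qquad T_0-C^*(T_0,s)=r-C(r,s). \tag{A.1}
$$

By the implicit function theorem they are analytic on $(0,1)^2$. Each $T_d(\cdot,s)$ is a bijection of $(0,1)$ with positive derivative. Since $0\le C\le s$ and $0\le r-C\le1-s$, and likewise for $C^*$,

$$
|T_d(r,s)-r|\le|s-d|. \tag{A.2}
$$

Adding the two equations in (A.1) gives

$$
C^*(T_0,s)-C^*(T_1,s)=T_0-r. \tag{A.3}
$$

By (2.1), two structures are equivalent exactly when $s^*=s$ and $r_d^*=T_d(r_d,s)$ on the support. In particular, $C^*$ and the data determine $r_0^*$ and $r_1^*$, and $C^*=C$ implies $r_d^*=r_d$.

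**Lemma A.1.** *Let Assumptions 1 and 3 hold, and let $M_0,M_1$ be analytic on $(0,1)^2$. Let $f$ be a positive function on $I_\delta$, let $g$ be a function on a dense set $J_0\subset J$, and let $\lambda\ne0$. Suppose that*

$$
M_d(F(v+\delta d),G(w))\,g(w)=\lambda f(v+\delta d) \tag{A.4}
$$

*for $d=0,1$ and all $(v,w)\in U$ with $w\in J_0$. Then there are analytic functions $A,B$ on $(0,1)$ such that*

$$
M_0(r,s)=M_1(r,s)=A(r)B(s)\quad\text{on }(0,1)^2 .
$$

*Moreover, $A(F(v))=\lambda f(v)$ on $I_\delta$ and $B(G(w))g(w)=1$ on $J_0$.*

*Proof.* Take an open rectangle $I'\times J'\subset U$ and a point $(v_0,w_0)$ in it with $w_0\in J_0$. Put

$$
A_d(r)=M_d(r,G(w_0))g(w_0),\qquad B_d(s)=\frac{M_d(F(v_0+\delta d),s)}{\lambda f(v_0+\delta d)} .
$$

By (A.4), $A_d(F(v+\delta d))=\lambda f(v+\delta d)$ on $I'$, and $B_d(G(w))=1/g(w)$ on $J'\cap J_0$. Since $F$ and $G$ are homeomorphisms, $M_d=A_dB_d$ on a dense subset of an open rectangle, and $B_0=B_1$ on a dense subset of an open interval. By analyticity both identities hold everywhere. Write $B=B_0$.

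Equation (A.4) now reads $a_d(v)B(G(w))g(w)=1$, where

$$
a_d(v)=\frac{A_d(F(v+\delta d))}{\lambda f(v+\delta d)}.
$$

As $U$ is open, one value $w\in J_0$ can be used for all $v$ near any given point of $I$. So $a_d$ is locally constant on the interval $I$, and therefore equals one. It follows that $B(G(w))g(w)=1$ on $J_0$. It also follows that $A_0=A_1$ on the nonempty open set $F(I\cap(I+\delta))$, and hence everywhere. ∎

**Lemma A.2.** *Suppose that $\partial_sT_d=A(r)B(s)\,\partial_rT_d$ on $(0,1)^2$ for $d=0,1$, where $A$ and $B$ are analytic and not identically zero. Then $B$ is constant.*

*Proof.* If $A(r)=0$, then $T_d(r,\cdot)$ is constant, and it equals $r$ by (A.2). The zeros of $A$ are isolated in $(0,1)$. Their complement is thus a countable union of disjoint open intervals of total length one. Each of these intervals is mapped onto itself by $T_d(\cdot,s)$.

Fix one such interval $K=(a,b)$. Let $V$ be an antiderivative of $1/A$ on $K$, and let $W$ be an antiderivative of $B$. For $t\in K$, define $R(s)\in K$ by $T_d(R(s),s)=t$. Then $R'=-A(R)B(s)$, so $V(R(s))+W(s)$ is constant. By (A.2), $R(s)\to t$ as $s\to d$. Hence $W$ has a finite limit $W(d)$ at $d$, and

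$$
V(T_d(r,s))=V(r)+W(s)-W(d),\qquad r\in K. \tag{A.5}
$$

Since $W$ is not constant, the interval $V(K)$ is invariant under a nonzero translation. Therefore $V(K)=\mathbb R$.

Let $Q=V^{-1}$ and $c_d=W(s)-W(d)$. Equation (A.3) becomes

$$
C^*(Q(u+c_0),s)-C^*(Q(u+c_1),s)=Q(u+c_0)-Q(u),\qquad u\in\mathbb R .
$$

Every bounded monotone function $h$ satisfies

$$
\int\{h(u+c)-h(u+c')\}\,du=(c-c')\{h(\infty)-h(-\infty)\}.
$$

Integrating the preceding equation over $u$ therefore gives

$$
\{W(1)-W(0)\}\{C^*(b,s)-C^*(a,s)\}=\{W(s)-W(0)\}(b-a). \tag{A.6}
$$

This also holds when $Q$ is decreasing, because both sides then change sign.

Now sum (A.6) over all the intervals $K$. Since $C^*(\cdot,s)$ is Lipschitz, its increments sum to $s$. Thus $W(s)-W(0)=s\{W(1)-W(0)\}$, and $B=W'$ is constant. ∎

### A.2 Proof of Theorem 2.1

Equivalence gives $F^*(x'\beta^*)=T_0(F(v),G(w))$. So on $\mathcal X$ the linear function $x'\beta^*$ depends only on $(v,w)$, and it can be written as $cv+\kappa w+e$. The right side increases strictly in $v$, so $c>0$. With $\lambda=\kappa/c$ and $\Gamma_d(u)=F^*(cu+e+\delta^*d)$, we have

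$$
\Gamma_d(v+\lambda w)=T_d(F(v+\delta d),G(w))\quad\text{on }U. \tag{A.7}
$$

*Case 1: $\lambda=0$.* By (A.7), $\partial_sT_1$ vanishes on an open set, and hence everywhere. By (A.2), $T_1(r,s)=r$. Thus $C^*=C$ and $r_d^*=r_d$ on the support.

*Case 2: $\lambda\neq0$.* We show that $G$ must be affine on $J$. Let $J_0$ be the set of points of $J$ at which $G$ has a finite derivative $g$. It is dense by Lebesgue's theorem.

Because $U$ is open, any number $v+\lambda w$ with $(v,w)\in U$ can also be written in this form with $w\in J_0$. Varying $w$ in (A.7) shows that $\Gamma_d$ is differentiable at every such number, and that

$$
\lambda\Gamma_d'(v+\lambda w)=\partial_sT_d\cdot g(w)\qquad\text{when }w\in J_0 .
$$

Next, inverting $T_d$ in its first argument in (A.7) shows that $F$ is differentiable on $I_\delta$. Its derivative $f$ satisfies

$$
\Gamma_d'(v+\lambda w)=\partial_rT_d\cdot f(v+\delta d)\qquad\text{on all of }U .
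$$

If $f(v+\delta d)=0$ for some $v\in I$, then varying $w$ shows that $\Gamma_d'$ vanishes on an interval. This contradicts the strict monotonicity of $F^*$. Hence $f>0$ on $I_\delta$.

The last two displays give (A.4) with $M_d=\partial_sT_d/\partial_rT_d$. By Lemmas A.1 and A.2, $M_d=A(r)B$ for a constant $B\ne0$, with $A(F(v))=\lambda f(v)\neq0$ on $I_\delta$ and $g=1/B$ on $J_0$.

In particular, $\partial_sT_0\ne0$ at $(F(v),G(w))$ for every $(v,w)\in U$. Since $G$ is continuous, (A.7) can be solved locally for $G(w)$, which shows that $G$ is differentiable at every point of $J$. So $J_0=J$, and $G$ is affine on $J$.

Case 2 is excluded by hypothesis, which proves the first claim.

If $\mathcal X$ is open, the equalities $G^*(x'\alpha^*)=G(x'\alpha)$ and $F^*(x'\beta^*)=F(x'\beta)$ give $\alpha^*=a\alpha$ and $\beta^*=c\beta$ with $a,c>0$. Then $G^*(aw)=G(w)$ on $J$, and $F^*(cv+\delta^*d)=F(v+\delta d)$ on $I$. Choose $v\in I$ with $v+\delta\in I$. Then $F^*(cv+\delta^*)=F(v+\delta)=F^*(cv+c\delta)$, so $\delta^*=c\delta$. ∎

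### A.3 Proof of Theorem 2.2

Write $C^\circ(r,s)=r-C(r,1-s)$. This copula satisfies Assumption 2.

Both directions use one calculation. Suppose that $Q$ is a monotone bijection from $\mathbb R$ onto an interval $K\subset(0,1)$, and that

$$
C(Q(u),s)=\Lambda(u+s)-\Lambda(u),\qquad u\in\mathbb R,\ s\in[0,1]. \tag{A.8}
$$

Then $Q(u)=\Lambda(u+1)-\Lambda(u)$ and $C^\circ(Q(u),s)=\Lambda(u+1)-\Lambda(u+1-s)$. Substitution in (A.1) shows that the transfer maps from $C$ to $C^\circ$ are

$$
T_d(Q(u),s)=Q(u+s-d). \tag{A.9}
$$

*Necessity.* If $C^*\ne C$, we are in Case 2 above, so (i) holds. Absorb the constant $B=1/g$ into $A$. Then $W(s)=s$ and $A(F(v))=\lambda f(v)/g$.

On each interval $K$ of Lemma A.2, equation (A.5) says that the transfer maps from $C$ to $C^*$ have the form (A.9). Eliminating $C^*$ from (A.1) gives

$$
C(Q(u+1),s)-C(Q(u),s)=Q(u+s)-Q(u). \tag{A.10}
$$

Let $z=Q(\infty)$, an endpoint of $K$. We claim that $C(z,s)=zs$. This is clear if $z\in\{0,1\}$. Otherwise, summing (A.6) over the intervals to the left of $z$ gives $C^*(z,s)=zs$, and $T_1(z,s)=z$ gives the claim.

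Summing (A.10) over $u,u+1,u+2,\dots$ now yields (A.8), with

$$
\Lambda(u)=zu-\sum_{j\ge0}\{Q(u+j)-Q(j)\}.
$$

The series converges because $Q$ is bounded and monotone. Thus $C^*$ and $C^\circ$ have the same map $T_1$ on every $K$. By (A.1) and continuity, $C^*=C^\circ$.

Finally, $F(I_\delta)$ lies in a single $K$, and $V\circ F$ has derivative $g/\lambda$ on $I_\delta$. Hence, for a constant $u_0$,

$$
V(F(v))+G(w)=u_0+\frac g\lambda(v+\lambda w)\quad\text{on }I_\delta\times J. \tag{A.11}
$$

Differentiating (A.8) in $s$ gives $C_2(Q(u),s)=\Lambda'(u+s)$, and (ii) follows.

*Sufficiency.* Write $C_2(F(v),G(w))=\ell(v+\lambda w)$. Varying $w$ shows that $\ell$ is differentiable. Since $C_{12}>0$, the function $\ell$ is strictly increasing and $F$ is differentiable on $I_\delta$. We obtain $C_{12}f=\ell'$ and $C_{22}g=\lambda\ell'$, and $f>0$ as in Case 2.

Thus $C_{22}/C_{12}$ does not depend on $s$ on an open set. By analyticity, $C_{22}=A(r)C_{12}$ on the whole square, where $A$ is analytic and $A(F(v))=\lambda f(v)/g$.

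Let $K$ be the component of $\{A\ne0\}$ that contains $F(I_\delta)$. Let $V'=1/A$ on $K$ and $Q=V^{-1}$, so that (A.11) holds. The function $C_2(Q(u),s)$ has equal and nonzero derivatives in $u$ and $s$. It therefore equals $\Lambda'(u+s)$, where $\Lambda'$ is continuous and strictly monotone on $V(K)+(0,1)$.

We check that $V(K)=\mathbb R$. At an endpoint of $K$ inside $(0,1)$, the analytic function $A$ vanishes, so $V$ diverges. Suppose that $V$ has a finite limit $\bar u$ at an endpoint $z\in\{0,1\}$. Letting $r\to z$ in $\int_0^1C_2(r,s)\,ds=r$ gives $\int_0^1\Lambda'(\bar u+s)\,ds=z$. This is impossible for a strictly monotone function with values in $[0,1]$.

Integration in $s$ now gives (A.8), and hence (A.9). By (A.11),

$$
T_d(r_d(x),s(x))=\tilde F\big(x'(\beta+\lambda\alpha)+(\delta-\lambda/g)d\big),\qquad \tilde F(t)=Q(u_0+gt/\lambda),
$$

on $\mathcal X$, and by continuity on its closure. Since $A$ has the sign of $\lambda$ on $K$, the function $\tilde F$ increases from $\mathbb R$ onto $K$.

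If $K=(0,1)$, take $F^*=\tilde F$. If $\inf K>0$, then $I$ is bounded below, and $J$ is bounded by (i). The arguments of $\tilde F$ in the display are then bounded below, and we alter $\tilde F$ below that bound so that it tends to zero. The case $\sup K<1$ is handled in the same way.

With the first stage unchanged, this gives an equivalent structure with copula $C^\circ$. By (A.9), $C^\circ\neq C$. ∎

### A.4 Proof of Theorem 2.3

Parametrize the line by $t=x'\beta$, so that $x'\beta^*=ct+e$ on it. In any structure, $\Pr[Y=1\mid X=x]$ lies between $r_0(x)$ and $r_1(x)$. It therefore tends to $0$ as $t\to-\infty$ and to $1$ as $t\to\infty$, which forces $c>0$. After rescaling $F^*$ and $\delta^*$, we may take $c=1$ and $e=0$.

The same observation gives

$$
F^*(t-|\delta^*|)\le F(t+|\delta|),\qquad F(t-|\delta|)\le F^*(t+|\delta^*|).
$$

With $L=1+|\delta|+2|\delta^*|$, all four of $r_0,r_1,r_0^*,r_1^*$ thus lie in $[F(t-L),F(t+L)]$.

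Let $b=\Phi^{-1}\circ F$. Fix $t$, and put $a=\Phi^{-1}(s)$ and $\Delta=b(t+L)-b(t-L)$. For $\varrho$ between $\rho$ and $\rho^*$, define $y_1(\varrho)$ and $y_0(\varrho)$ by

$$
\Phi_2(y_1,a;\varrho)=p_{11},\qquad \Phi(y_0)-\Phi_2(y_0,a;\varrho)=p_{10},
$$

where $\Phi_2$ is the standard bivariate normal distribution function. Then $\Phi(y_d(\rho))=r_d$ and $\Phi(y_d(\rho^*))=r_d^*$.

Write $\sigma=\sqrt{1-\varrho^2}$ and $z_d=(a-\varrho y_d)/\sigma$. At $(y_d,a)$ we have $\partial_y\Phi_2=\phi(y_d)\Phi(z_d)$, and Plackett's identity gives $\partial_\varrho\Phi_2=\phi(y_d)\phi(z_d)/\sigma$. Using the Mills ratio bound $\phi(z)/\Phi(-z)\ge z_+$ and $\sigma\le1$, we get

$$
-y_1'=\frac{\phi(z_1)}{\sigma\Phi(z_1)}\ge(\varrho y_1-a)_+,\qquad
y_0'=\frac{\phi(z_0)}{\sigma\Phi(-z_0)}\ge(a-\varrho y_0)_+ .
$$

Both paths are monotone, so they stay in $[b(t-L),b(t+L)]$. For any fixed $y$ in this interval, it follows that

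$$
y_0'-y_1'\ge|a-\varrho y|-\Delta .
$$

Integrate over the interval between $\rho$ and $\rho^*$, whose length is $l<2$. The left side integrates to at most $2\Delta$, while $\int|a-\varrho y|\,d\varrho\ge l^2|y|/4$ for every $a$. Therefore

$$
b(t+L)-b(t-L)\ge\frac{l^2}{16}\max\{|b(t-L)|,|b(t+L)|\}\qquad\text{for all }t .
$$

Suppose that $l>0$. Then in each tail $|b|$ grows by a factor of at least $1+l^2/16$ over every step of length $2L$. So $|b(\pm t)|\ge e^{c't}$ for some $c'>0$ and all large $t$. This gives $\tau(t)\le\exp(-e^{2c't}/2)$, contradicting $\gamma(F)=0$. Hence $\rho^*=\rho$, and $r_d^*=r_d$ follows from Section A.1. ∎

### A.5 Proof of Theorem 2.4

Take $C(r,s)=rs$, and put $R_d(p)=T_d(p,p)$. Thus

$$
C^*(R_1,p)=p^2,\qquad R_0-C^*(R_0,p)=p(1-p).
$$

Equivalently, the average of $C_2^*(R_1,\cdot)$ over $(0,p)$ and the average of $C_2^*(R_0,\cdot)$ over $(p,1)$ both equal $p$.

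Each average has a positive derivative in its first argument. Since $C^*_{22}<0$, each has a negative derivative in $p$. Hence $R_d'>0$. Also, $C^*_2(r,\cdot)$ is strictly decreasing with average $r$ over $(0,1)$, so $R_1<p<R_0$. Together with $C^*(r,p)\le\min(r,p)$, this gives

$$
p^2\le R_1(p)<p<R_0(p)\le1-(1-p)^2. \tag{A.12}
$$

Therefore $R_0$ and $R_1$ are increasing diffeomorphisms of $(0,1)$. So is $\chi=R_0\circ R_1^{-1}$, and $\chi(r)>r$ for all $r$.

Let $h=(\log2)/\gamma_0$. Define $F^*$ on $[0,h]$ by linear interpolation from $1/2$ to $\chi(1/2)$. Extend it to $\mathbb R$ by $F^*(x+h)=\chi(F^*(x))$, as in the classical solution of Abel's equation. Then $F^*$ is continuous, strictly increasing and piecewise smooth. Its limits are $0$ and $1$, because $\chi$ has no fixed point in $(0,1)$.

Set $F=G=R_0^{-1}\circ F^*$ and $\delta^*=-h$. Then

$$
F^*(x)=R_0(F(x)),\qquad F^*(x+\delta^*)=R_1(F(x)),
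$$

which is the required equivalence.

For the tails, combine $R_0(F(x-h))=R_1(F(x))$ with (A.12) to obtain

$$
2F(x-h)\ge F(x)^2,\qquad 2\{1-F(x)\}\ge\{1-F(x-h)\}^2 .
$$

Thus $\log(2/\tau(t))$ at most doubles when $t$ increases by $h$. Hence $\gamma(F)\le(\log2)/h=\gamma_0$. ∎

## B Proofs of Results in Section 4

### B.1 Proof of Theorem 4.1

We drop the subscript from the components of $\theta_0$. If the inequality fails, there are $\theta_n$ and $\xi_n$ such that

$$
\operatorname{dist}(\theta_n,\theta_0)\to0,\qquad \|\xi_n\|_{\theta_n}=1,\qquad \|\mathcal L_{\theta_n}\xi_n\|\to0 .
$$

Along a subsequence, $\dot\psi_n\to\dot\psi$. Let $\dot C$ correspond to this limit, and define the analytic functions

$$
N_1=-\dot C/C_1,\qquad N_0=\dot C/(1-C_1).
$$

Since $C_1$ increases in $s$, Assumption 5 implies that $N_d(r,s)\to0$ as $s\to d$.

*Step 1: passing to the limit.* By Assumption 6, the coefficients in (3.1) converge uniformly on $\mathcal X$, and $C_1$ stays away from $0$ and $1$. Hence $\dot s_n\to0$ and $\dot r_{d,n}\to N_d(r_d,s)$ in $L^2$. It follows that, in $L^2$,

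$$
\begin{aligned}
h_{F,n}(x'\beta_n+\delta_nd)&\to u_d(x):=N_d(r_d,s)-f(v+\delta d)(x'\dot\beta+\dot\delta d),\\
h_{G,n}(x'\alpha_n)&\to-g(w)\,x'\dot\alpha .
\end{aligned}
$$

These limits are continuous. They vanish if $\dot\psi=0$, which would contradict $\|\xi_n\|_{\theta_n}=1$. So $\dot\psi\neq0$.

Suppose that $x'\beta+\delta d=\tilde x'\beta+\delta\tilde d$ with $x,\tilde x\in\mathcal X$. By adjusting the first coordinate, choose $\tilde x_n\to\tilde x$ such that $x'\beta_n+\delta_nd=\tilde x_n'\beta_n+\delta_n\tilde d$. The corresponding $n$th functions agree at $x+y$ and $\tilde x_n+y$ for all $y$ in a small ball. Taking limits in $L^2(dy)$ and using continuity gives $u_d(x)=u_{\tilde d}(\tilde x)$. Thus $u_d(x)=h(v+\delta d)$ for a single function $h$ on $I_\delta$.

The same argument shows that $x'\dot\alpha$ is a function of $w$. Since $\dot\alpha_1=0$, this gives $\dot\alpha=0$. The formula for $u_0$ shows that $x'\dot\beta$ is a function of $(v,w)$. Since $\dot\beta_1=0$, we get $\dot\beta=\kappa(\alpha-\beta)$ for some $\kappa$. Consequently, on $U$,

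$$
N_d(F(v+\delta d),G(w))=h(v+\delta d)+f(v+\delta d)\{\kappa(w-v)+\dot\delta d\}. \tag{B.1}
$$

Differentiating in $w$ gives $\partial_sN_d\cdot g(w)=\kappa f(v+\delta d)$.

*Step 2: the case $\kappa=0$.* Here $\partial_sN_1$ vanishes on an open set, and hence everywhere. Its boundary limit gives $N_1=0$. So $\dot C=0$ and $\dot\rho=0$. Now (B.1) with $d=0$ gives $h=0$ on $I$. With $d=1$ and $v+\delta\in I$, it gives $\dot\delta=0$. Thus $\dot\psi=0$, a contradiction.

*Step 3: the case $\kappa\ne0$.* Lemma A.1 gives $\partial_sN_d=A(r)B(s)$, with $B(G(w))g(w)=1$ on $J$. Let $W'=B$. The boundary limits of $N_d$ show that $W(0)$ and $W(1)$ are finite and that $N_d=A(r)\{W(s)-W(d)\}$.

By definition, $C_1N_1+(1-C_1)N_0=0$. Away from the isolated zeros of $A$, this reads

$$
W(s)-W(0)=C_1(r,s)\{W(1)-W(0)\}.
$$

Integrating in $r$ shows that $W$ is affine, with slope $B\neq0$. Hence $G$ is affine on $J$. The display then gives $C_1(r,s)=s$, so the errors are independent. This contradicts the hypothesis.

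Finally, the four cell probabilities are bounded away from zero. The Fisher norm of $\xi$ is therefore equivalent to $\|\mathcal L_{\theta_0}\xi\|$. Its infimum over $(h_F,h_G)$ is at least a positive multiple of $|\dot\psi|$, which is the claim about the information. ∎

### B.2 Proof of Theorem 4.2

We use four standard facts.

(a) The class $\mathcal F$ has sup-norm entropy $O(\epsilon^{-1/m})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

(b) If a correctly specified class of densities has Hellinger bracketing entropy $O(\epsilon^{-1/m})$ with $m>1/2$, the ML estimator has Hellinger error $O_p(\epsilon_n)$, where $\epsilon_n=n^{-m/(2m+1)}$ (van de Geer, 2000, Theorem 7.4).

(c) The expected supremum of the empirical process over a class is at most a constant times the $L^2$ norm of its envelope times its bracketing entropy integral (van der Vaart and Wellner, 1996, Theorem 2.14.2).

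(d) On bounded subsets of $W^{m,\infty}(\mathcal X)$, the Gagliardo–Nirenberg inequality gives $\|u\|_{C^1}\lesssim\|u\|^{\zeta}$, where $\zeta=(m-1)/(m+k/2)$.

*Step 1: the ML estimator.* On $\Theta$, the cell probabilities are bounded away from zero and are Lipschitz in $\theta$ under the sup norm. So (a) and (b) give

$$
\|\mu(X;\hat\theta)-\mu(X;\theta_0)\|=O_p(\epsilon_n).
$$

The set $\Theta$ is compact when $\mathcal F$ carries the $C^1$ norm. By Theorem 2.1, every $\theta\in\Theta$ equivalent to $\theta_0$ has $\operatorname{dist}(\theta,\theta_0)=0$. Hence $\operatorname{dist}(\hat\theta,\theta_0)=o_p(1)$.

Put $\xi=\theta_0-\hat\theta$ and $\mathcal R=\mu(\cdot;\theta_0)-\mu(\cdot;\hat\theta)-\mathcal L_{\hat\theta}\xi$. Let $v_d$ and $\hat v_d$ be the true and estimated outcome indices. Then

$$
F_0(v_d)-\hat F(\hat v_d)=\dot r_d+h_F'(\hat v_d)(v_d-\hat v_d)+O(|\dot\psi|^2), \tag{B.2}
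$$

and a similar expansion holds for $s$.

Let $\eta_n$ be the sum of $|\dot\psi|$ and the $C^1(\mathcal X)$ norms of $h_F(\hat v_0)$, $h_F(\hat v_1)$ and $h_G(x'\hat\alpha)$. Then $\eta_n=o_p(1)$. A second-order expansion of the copula, together with (B.2), gives $\|\mathcal R\|\lesssim\eta_n\|\xi\|_{\hat\theta}$.

By Theorem 4.1, with probability tending to one,

$$
c\|\xi\|_{\hat\theta}\le\|\mathcal L_{\hat\theta}\xi\|\le O_p(\epsilon_n)+o_p(1)\|\xi\|_{\hat\theta}.
$$

Thus $\|\xi\|_{\hat\theta}=O_p(\epsilon_n)$. With (B.2), this proves the first claim.

By (d), $\eta_n=O_p(\epsilon_n^\zeta)$. The condition $2m(2m-3)\ge k$ is equivalent to $\zeta\ge1/(2m)$. Under it,

$$
\|\mathcal R\|=O_p(\epsilon_n^{1+\zeta})=O_p(n^{-1/2}). \tag{B.3}
$$

*Step 2: the weights.* Condition on the first half of the sample, on the event that Theorem 4.1 applies at $\hat\theta$. The linear map that sends $\mathcal L_{\hat\theta}\xi$ to $\dot\psi$ is well defined and has norm at most $1/c$. By the Riesz representation theorem, there is a matrix function $\omega^\circ$ such that, for all directions $\xi$,

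$$
E[\omega^\circ(X)\mathcal L_{\hat\theta}\xi(X)]=\dot\psi,\qquad E|\omega^\circ(X)|^2\le\dim(\psi)/c^2 .
$$

The class $\{\mathcal L_{\hat\theta}\xi:\xi\in\Theta-\hat\theta\}$ is uniformly bounded and has sup-norm entropy $O(\epsilon^{-1/m})$, with constants free of $\hat\theta$. After multiplication by $\omega^\circ$, it has an envelope proportional to $|\omega^\circ|$ and a bounded bracketing entropy integral. By (c), the weights $\omega^\circ(X_i)$ give $\mathcal Q=O_p(1/n)$. The minimizing weights therefore also give $\mathcal Q=O_p(1/n)$.

*Step 3: the corrected estimator.* With $\xi=\theta_0-\hat\theta$,

$$
\begin{aligned}
\tilde\psi-\psi_0={}&\Big\{\frac1N\sum_i\omega_i\mathcal L_{\hat\theta}\xi(X_i)-\dot\psi\Big\}\\
&+\frac1N\sum_i\omega_i\{O_i-\mu(X_i;\theta_0)\}+\frac1N\sum_i\omega_i\mathcal R(X_i).
\end{aligned}
$$

The first term has norm at most $\mathcal Q^{1/2}$. The weights depend only on the first half of the sample and on the regressors. Conditionally on these, the second term has mean zero and second moment $O(\mathcal Q)$.

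By the Cauchy–Schwarz inequality, the third term has norm at most

$$
(N\mathcal Q)^{1/2}\Big(\frac1N\sum_i|\mathcal R(X_i)|^2\Big)^{1/2}.
$$

This is $O_p(n^{-1/2})$ by (B.3) and Markov's inequality, applied conditionally on the first half. All three terms are thus $O_p(n^{-1/2})$. ∎
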